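\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\introparagraph}[1]{\smallskip\textbf{#1.}}
\newcommand{\HND}{\textsc{HITSnDIFFs}}
\newcommand{\HnD}{\textsc{HnD}}
\newcommand{\avgHITS}{\textsc{avgHITS}}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\nnz}{\operatorname{nnz}}

\begin{document}

\title{HITSnDIFFs Revisited: From Eigenvectors to Consecutive Ones via the Nearest Sorted Vector}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \HND{} (\HnD) algorithm of Chen, Mitra, Ravi and Gatterbauer ranks users from their answers to multiple-choice questions by repeated averaging. Their main theorem says that the ranking is exact if the response matrix has equal row sums and a unique row ordering with the \emph{Consecutive Ones Property} (C1P). Their proof passes through Robinson matrices, the spectrum of a difference matrix, and the Perron--Frobenius theorem. Ruling out ties and repeated eigenvalues on that route takes further results from seriation theory.

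We give a short proof that needs none of these. Take a 2nd eigenvector of the averaging matrix and \emph{the sorted vector nearest to it}. A one-line inequality shows that this sorted vector is an eigenvector too. It has no ties, because a block of tied users could be reversed. It is therefore an interior point of the set of sorted vectors, and so equals the eigenvector we started from. This proves the full theorem, including strict monotonicity of the eigenvector, simplicity of its eigenvalue, and convergence of the algorithm.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\introparagraph{Motivation}
A small quiz shows the two effects on which our proof rests.

\begin{example}[Student ranking]
\label{ex:quiz}
Four students answer three true/false questions, and student $j$ gets exactly the $j-1$ easiest ones right. The six options are thus chosen by the sets
\[
\{1\},\{2,3,4\};\quad \{1,2\},\{3,4\};\quad \{1,2,3\},\{4\}.
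\]
Start from the scores $(-3,0,0,3)$. Give each option the average score of its students, and then give each student the average over his or her options. The new scores are $(-\frac{11}{6},-\frac12,\frac12,\frac{11}{6})$. Averaging has \emph{kept the order} and \emph{broken the tie}. The scores $(-3,-1,1,3)$ are just multiplied by $\frac23$. They form the 2nd eigenvector of the update, and they rank the students correctly.
\end{example}

\introparagraph{The recovery problem}
Chen et al.~\cite{hnd} call the task of ranking users from their responses alone \emph{ability discovery}. In its ideal case, the users can be lined up so that every option is chosen by an interval of users. The main theorem of~\cite{hnd} (Theorem~2 there, which builds on the spectral Theorem~1) states that \HnD{} finds this hidden order. We prove both theorems, under the same numbers.

\introparagraph{Assumptions}
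We use exactly the hypotheses of those theorems: the hidden order is unique up to reversal, and all users choose equally many options. Users need not answer the same questions, and we make no connectivity assumption.

\introparagraph{Our approach}
After centering and rescaling, the update fixes the 2nd eigenvector, increases no distances, and keeps sorted vectors sorted. Hence it also fixes the sorted vector nearest to that eigenvector. But it fixes no nonzero sorted vector with a tie, whereas the sorted vector nearest to an \emph{unsorted} vector always has a tie.

\introparagraph{Contributions}
(1) We prove the theorem from two short lemmas on averages over intervals and one inequality between distances. The inequality is a classical device of approximation theory~\cite{meinardus,brosowski}. To our knowledge, its use for seriation is new.

(2) The same argument settles three points that the theorem needs and that the proof in~\cite{hnd} does not treat: the eigenvector has \emph{no ties}, its eigenvalue is \emph{simple}, and the iteration \emph{converges} from almost every start.

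\introparagraph{Outline}
Section~\ref{sec:setup} defines the objects and reviews the known proofs. Section~\ref{sec:proof} gives the complete new proof and compares it with them. Section~\ref{sec:related} credits related ideas, and Section~\ref{sec:conclusion} concludes.

\section{Formal setup}
\label{sec:setup}

\subsection{Responses and the Consecutive Ones Property}

A \emph{response matrix} $\vec C$ is a binary matrix with a row for each of $m$ users and a column for each option. We discard zero columns and identify an option with the set $I$ of users who chose it. Repeated columns are counted with multiplicity.

\begin{definition}[C1P ordering]
An ordering of the users is a \emph{C1P ordering} if every option is an interval in it. If there is one, $\vec C$ is a \emph{pre-P-matrix}. The ordering is \emph{unique} if the only other C1P ordering is its reverse.
\end{definition}

With at most two users there is only one ordering up to reversal, and nothing to recover. We thus let $m\ge3$ throughout.

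\subsection{``\avgHITS'' and ``\HND''}

For a score vector $\vec x\in\mathbb R^m$, let $\bar x_I$ be the average of its entries on $I$. One step of \avgHITS~\cite{hnd} replaces $x_j$ by the average of $\bar x_I$ over the options $I\ni j$. Its matrix is the \emph{update matrix}
$\vec U=\vec C^{\mathrm{row}}(\vec C^{\mathrm{col}})^{\top}$,
where the two factors come from normalizing the rows and the columns of $\vec C$ to sum to~$1$.

Let $\vec S:\mathbb R^m\to\mathbb R^{m-1}$ take differences of consecutive scores, with the users listed in the arbitrary order of the input. Let $\vec T:\mathbb R^{m-1}\to\mathbb R^m$ take prefix sums, starting from $0$. \HnD{} draws a random vector $\vec d_0\in\mathbb R^{m-1}$ of differences, iterates
\begin{equation}
\vec d_{t+1}=\frac{\vec S\vec U\vec T\vec d_t}{\|\vec S\vec U\vec T\vec d_t\|},
\label{eq:hnd}
\end{equation}
and ranks the users by the scores $\vec T\vec d_t$. All norms are Euclidean.

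\introparagraph{State-of-the-art on the proof}
Chen et al.~\cite{hnd} adapt the argument of Atkins, Boman and Hendrickson~\cite{abh} (``\textbf{ABH}''). They show that, in the hidden order, $\vec U$ is a Robinson matrix (R-matrix): it is symmetric, and its entries do not increase away from the diagonal. They deduce that $\vec S\vec U\vec T$ is non-negative, match its spectrum with that of $\vec U$, and apply Perron--Frobenius. The outcome is that \emph{some} 2nd eigenvector is \emph{weakly} monotone. This alone does not yield the order. For instance, the weakly monotone vector $(-3,0,0,3)$ in Example~\ref{ex:quiz} does not compare students $2$ and $3$.

The shortest completion that we know from the literature views $\vec I-\vec U$ as the Laplacian of the R-matrix $\vec U$. It then invokes the results of ABH on simple eigenvalues and on tied entries, as assembled by Fogel, d'Aspremont and Vojnovic~\cite[Lemmas~3.3--3.5]{fogel}. One must also check irreducibility and transfer the uniqueness hypothesis from $\vec C$ to $\vec U$.

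\introparagraph{Our goal}
We want to show directly that \emph{every} 2nd eigenvector is \emph{strictly} monotone, without using any of these results.

\section{Recovering the C1P ordering}
\label{sec:proof}

In this section, $\vec C$ is a pre-P-matrix with a unique C1P ordering, and all its rows sum to $r$. Uniqueness forces $r\ge1$. For the analysis, we name the users $1,\dots,m$ along the C1P ordering, so that all options are intervals. A vector $\vec p$ is \emph{sorted} if $p_1\le\dots\le p_m$.

\introparagraph{Required background}
We use two textbook facts. First, a symmetric operator on a Euclidean space has an orthonormal basis of eigenvectors. Second, a nonempty closed convex subset of a Euclidean space has exactly one point nearest to any given point. (One exists by compactness, and the midpoint of two would be nearer still.)

\subsection{What averaging does to sorted vectors}

With $\vec 1_I$ the indicator vector of $I$, the definition of $\vec U$ reads
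\begin{equation}
(\vec U\vec x)_j=\frac1r\sum_{I\ni j}\bar x_I,
\quad\text{i.e.,}\quad
\vec U=\frac1r\sum_I\frac{\vec 1_I\vec 1_I^{\top}}{|I|}.
\label{eq:U}
\end{equation}
So $\vec U$ is symmetric and positive semidefinite, and it fixes the all-ones vector $\vec e$. It therefore preserves the space $H=\vec e^{\perp}$ of vectors with sum $0$. If $\lambda\ge0$ is its largest eigenvalue on $H$, then
\begin{equation}
\|\vec U\vec z\|\le\lambda\|\vec z\|\qquad\text{for all }\vec z\in H.
\label{eq:norm}
\end{equation}

\begin{lemma}[Averaging keeps the order]
\label{lem:order}
If $\vec p$ is sorted, then so is $\vec U\vec p$. Moreover, $(\vec U\vec p)_j<(\vec U\vec p)_{j+1}$ if $\vec p$ is non-constant on some option that contains exactly one of the users $j$ and $j+1$.
\end{lemma}

\begin{proof}
Compare the sums in \eqref{eq:U} for $j$ and $j+1$. Shared options cancel, and equally many options remain in each sum. The remaining options of $j$ end at $j$, so their averages are at most $p_j$. Those of $j+1$ start at $j+1$, so their averages are at least $p_{j+1}\ge p_j$. The bound for an option is strict if $\vec p$ is non-constant on it.
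\end{proof}

\begin{lemma}[No ties]
\label{lem:ties}
Every sorted eigenvector $\vec p\in H$ of $\vec U$ is strictly increasing.
\end{lemma}

\begin{proof}
Suppose that a value occurs more than once in $\vec p$, and let $B$ be the interval of all users with that value. Some user lies outside $B$, since $\vec p$ is nonzero and has sum $0$.

Let $I$ be an option that contains some but not all users of $B$. Then $I$ contains exactly one of two neighbors $j,j+1\in B$. These two are also tied in $\vec U\vec p$, which is a multiple of $\vec p$. By Lemma~\ref{lem:order}, $\vec p$ is constant on $I$, and so $I\subseteq B$.

Thus every option misses $B$, contains $B$, or lies inside $B$. Reversing $B$ in place therefore gives a C1P ordering. It flips the pairs inside $B$ and keeps each outside user on the same side of $B$. So it is neither the original ordering nor its reverse, which contradicts uniqueness.
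\end{proof}

\subsection{The nearest sorted vector}

\begin{theorem}[The 2nd eigenvector gives the ordering]
\label{thm:vector}
Let $\vec C$ be a pre-P-matrix with equal row sums and a unique C1P ordering. Then the eigenvalues of $\vec U$ satisfy
\[
1=\lambda_1>\lambda_2>\lambda_3\ge\dots\ge\lambda_m\ge0,
\]
and every eigenvector for $\lambda_2$ is strictly monotone along the C1P ordering.
\end{theorem}

\begin{proof}
We have $\lambda>0$, since otherwise $\vec U$ vanishes on $H$ and $(-1,\dots,-1,m-1)$ contradicts Lemma~\ref{lem:ties}.

Let $K$ be the closed convex cone of sorted vectors in $H$. Its interior in $H$ consists of its strictly increasing vectors. In particular, $K$ spans $H$.

Let $\vec v\in H$ be any eigenvector for $\lambda$. Choose its sign so that $\langle\vec v,\vec z\rangle>0$ for some $\vec z\in K$, and let $\vec p$ be the point of $K$ nearest to $\vec v$. Then $\vec p\ne\vec 0$, because small positive multiples of $\vec z$ are nearer to $\vec v$ than $\vec 0$ is. By Lemma~\ref{lem:order}, $\lambda^{-1}\vec U\vec p$ also lies in $K$, and by \eqref{eq:norm},
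\begin{equation}
\boxed{\;\|\vec v-\lambda^{-1}\vec U\vec p\|
=\lambda^{-1}\|\vec U(\vec v-\vec p)\|
\le\|\vec v-\vec p\|.\;}
\label{eq:key}
\end{equation}
The nearest point is unique, so $\vec U\vec p=\lambda\vec p$. By Lemma~\ref{lem:ties}, $\vec p$ is strictly increasing. If $\vec p\neq\vec v$, a small step from $\vec p$ towards $\vec v$ would therefore stay in $K$ and reduce the distance. Hence $\vec v=\vec p$ is strictly increasing.

It remains to locate $\lambda$ in the spectrum. It is simple on $H$, because a plane of eigenvectors would contain a nonzero vector whose first two entries agree. Next, user $m$ shares an option with another user, since otherwise $m,1,\dots,m-1$ would be a further C1P ordering. So \eqref{eq:U} gives $\lambda v_m=(\vec U\vec v)_m<v_m$. As $v_m>0$, we get $\lambda<1$. Thus $\lambda_1=1$ and $\lambda_2=\lambda$ are both simple.
\end{proof}

\subsection{Convergence and complexity of \HnD}

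What is left is the usual analysis of the power method. We write $\nnz$ for the number of nonzero entries.

\begin{theorem}[\HnD{} recovers the ordering]
\label{thm:main}
Let $\vec C$ be a pre-P-matrix with equal row sums and a unique C1P ordering. For every $\vec d_0$ outside one hyperplane, the iteration \eqref{eq:hnd} is well defined and converges. The scores $\vec T\vec d_t$ are strictly monotone along the C1P ordering, both in the limit and for all sufficiently large $t$. An iteration takes time $O(\nnz(\vec U))$ with $\vec U$ stored, and time $O(\nnz(\vec C))$ with $\vec U$ applied in factored form.
\end{theorem}

In particular, a start drawn from any density succeeds with probability~$1$. Appendix~\ref{app:analysis} shows that the hyperplane has to be excluded.

\begin{proof}
Let $\vec v$ be a unit eigenvector for $\lambda=\lambda_2$. Whatever the input order, $\vec S\vec T$ is the identity, the kernel of $\vec S$ consists of the constant vectors, and $\vec T\vec S\vec x-\vec x$ is constant for all $\vec x$. Since $\vec U\vec e=\vec e$, we get $\vec S\vec U\vec T\vec S=\vec S\vec U$.

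Let $\vec z\in H$ be $\vec T\vec d_0$ minus its mean, so that $\vec d_0=\vec S\vec z$. The map $\vec d_0\mapsto\vec z$ is a linear bijection onto $H$, so $c=\langle\vec z,\vec v\rangle$ vanishes only on a hyperplane. Let $c\ne0$. Then $\vec U^t\vec z$ is never constant, as its component along $\vec v$ is $c\lambda^t$. By induction,
\[
\vec d_t=\vec S\vec U^t\vec z\,/\,\|\vec S\vec U^t\vec z\|\qquad(t\ge1).
\]
By Theorem~\ref{thm:vector}, all other eigenvalues on $H$ lie in $[0,\lambda)$, so $\lambda^{-t}\vec U^t\vec z\to c\vec v$. Hence $\vec d_t$ converges, and $\vec T\vec d_t$ tends to a nonzero multiple of $\vec v$ plus a constant vector. This limit is strictly monotone, and thus so is $\vec T\vec d_t$ for all large $t$.

Differences, prefix sums and normalization take time $O(m)$. The product with $\vec U$ takes time $O(\nnz(\vec U))$, or $O(\nnz(\vec C))$ through its two factors. Both counts are at least $m$, since neither matrix has a zero row.
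\end{proof}

\subsection{Why this proof is simpler}

The proof in~\cite{hnd} uses seven lemmas and the Perron--Frobenius theorem to reach weak monotonicity. Ours uses two lemmas to reach strict monotonicity. There are three savings.

($i$) \emph{No R-matrices.} Lemma~\ref{lem:order} compares two neighboring users directly. This replaces the two entrywise analyses of $\vec U$ and $\vec S\vec U\vec T$. As we never leave the options, uniqueness also applies as stated and need not be transferred to another matrix.

($ii$) \emph{No Perron--Frobenius theory.} Passing to $\vec S\vec U\vec T$ gains non-negative entries but loses symmetry, so the earlier proofs need the theorem for non-symmetric matrices. We keep the symmetry, and \eqref{eq:key} takes the place of that theorem. The maps $\vec S$ and $\vec T$ play no part in Theorem~\ref{thm:vector}.

($iii$) \emph{No separate theorem on multiplicity.} The earlier route produces one monotone eigenvector and must then exclude all others. We start from an arbitrary eigenvector, so simplicity takes one sentence.

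\section{Additional Related Work}
\label{sec:related}

The closest works are~\cite{hnd,abh,fogel}, discussed in Section~\ref{sec:setup}. Here we credit the individual ideas. The proofs above do not rely on any of the results cited.

\introparagraph{Spectral seriation}
That tied entries point to a block which can be rearranged goes back to ABH~\cite{abh}. Fogel et al.~\cite[Lemma~3.5]{fogel} reverse such a block to contradict uniqueness, and Lemma~\ref{lem:ties} applies this idea directly to the options. Forcing a tie inside a plane of eigenvectors is standard; Natik and Smith~\cite[Theorem~5]{natik} use it for graphons. For weighted paths, \cite[Proposition~6.7]{pineda} obtains monotonicity by a different variational argument, which replaces differences by their absolute values.

\introparagraph{Reciprocal averaging}
The \avgHITS{} update is known in statistics as reciprocal averaging or correspondence analysis, and has long been used for seriation~\cite{hill}. Schriever~\cite{schriever} showed that its scores reflect ordinal dependence in a contingency table. The first claim of Lemma~\ref{lem:order} says that $\vec U$ is a monotone Markov matrix~\cite{keilson}. It is equivalent to the non-negativity of $\vec S\vec U\vec T$ in the hidden order, which is proved in~\cite{hnd}.

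\introparagraph{Invariant approximation}
Meinardus~\cite{meinardus} and Brosowski~\cite{brosowski} studied when a nonexpansive map that fixes a point also fixes a best approximation to it. Inequality~\eqref{eq:key} is the simplest case of their principle. Projection onto a cone~\cite{moreau} is also a known tool for proving positivity in boundary value problems~\cite{gazzola}. In statistics, the nearest sorted vector is called the isotonic regression.

\section{Conclusions}
\label{sec:conclusion}

We gave a short and self-contained proof of the recovery theorem of Chen et al. It has three steps: 1) equal row sums make averaging keep the order; 2) a unique C1P ordering forbids ties in sorted eigenvectors; and 3) the sorted vector nearest to a suitably signed 2nd eigenvector is again an eigenvector, and hence is that eigenvector itself.

\appendices

\section{Nomenclature}

\begin{center}
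\small
\begin{tabular}{@{}ll@{}}
\hline
$m$, $r$ & number of users, number of options per user\\
$\vec C$, $\vec U$ & response matrix, update matrix\\
$I$, $\bar x_I$ & an option (as a set of users), average of $\vec x$ on it\\
$\vec S$, $\vec T$ & differences and prefix sums in the input order\\
$\vec d_t$ & score differences after $t$ iterations\\
$\vec e$, $\vec I$ & all-ones vector, identity matrix\\
$H$, $K$ & vectors with sum $0$, sorted vectors in $H$\\
$\lambda$, $\vec v$ & largest eigenvalue of $\vec U$ on $H$, an eigenvector for it\\
\hline
\end{tabular}
\end{center}

\section{Detailed Analysis}
\label{app:analysis}

The following remarks are not needed for the proof. They explain the qualifications in Theorem~\ref{thm:main}.

\introparagraph{The excluded starts}
If $c=0$ in the proof of Theorem~\ref{thm:main}, then every score vector $\vec y=\vec T\vec d_t$ that is defined is orthogonal to $\vec v$. But
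\[
m\langle\vec y,\vec v\rangle=\sum_{i<j}(y_j-y_i)(v_j-v_i)
\]
is nonzero for every strictly monotone $\vec y$. So \HnD{} succeeds from \emph{exactly} the starts covered by the theorem.

\introparagraph{The two running times}
Theorem~2 of~\cite{hnd} states the bound $O(\nnz(\vec U))$, and the complexity analysis there gives $O(\nnz(\vec C))$ for the factored implementation. The first bound has to refer to a stored $\vec U$: duplicating every column of $\vec C$ leaves $\vec U$ unchanged but doubles the work of the factored product. Both implementations compute the same iterates.

\introparagraph{Equal row sums}
This hypothesis cannot be dropped. Take three users and the options $\{1,2\}$, $\{2,3\}$, $\{1,2,3\}$ and three copies of $\{2\}$. The unique C1P ordering is $1,2,3$, and
\[
\vec U=\frac1{36}\begin{pmatrix}15&15&6\\5&26&5\\6&15&15\end{pmatrix}.
\]
The eigenvalues are $1$, $\frac{11}{36}$ and $\frac{9}{36}$, with eigenvectors $\vec e$, $(3,-2,3)$ and $(-1,0,1)$. The 2nd eigenvector thus puts the middle user at one end.

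\end{document}
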